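# Root Location in Catch-All Autoregressive Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The catch-all approach of Xia and Tong (2011a) fits a wrong model by minimizing a weighted sum of its prediction errors up to $m$ steps ahead, with the aim of reproducing features such as cycles. The features of an autoregression are carried by its characteristic roots. We ask where the approach puts them.

First, the fitted model is stable for every order and every observable series if and only if the weights are nonincreasing. The recommended weights, the absolute autocorrelations, can give an explosive AR(2) model. Second, with equal weights and $m\to\infty$, a hidden cycle is caught if and only if an explicit variance ratio exceeds $1/4$. Below this threshold, the roots stay away from the unit circle uniformly over all horizons and all nonincreasing weights.

Third, catching a cycle creates spurious ones. If $\nu$ roots of an AR($p$) fit lock on to cycles, at least $p-\nu+1$ roots tend to the unit circle. For a single cycle in short-memory noise, under a uniqueness condition, all the superfluous roots do so at the exact rate $m^{-1/3}$. The threshold and the limit points are also obtained for the sample estimator, with horizons up to the sample size. Proofs are in the Appendix.

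## 1. Introduction

### 1.1 Two Models of a Cycle

Yule (1927) distinguished two ways in which a pendulum can leave an irregular record. It may swing freely and be observed with error, or it may be disturbed as it swings. The first gives a hidden periodicity. The second gives the autoregression

$$x_t=\theta_1x_{t-1}+\cdots+\theta_px_{t-p}+\varepsilon_t .$$

We identify this model with its polynomial $P(z)=z^p-\theta_1z^{p-1}-\cdots-\theta_p$, and call it *stable* if all roots lie inside the unit circle $\mathbb T$. A root close to $\mathbb T$ represents a persistent cycle.

Suppose that we postulate an autoregression for a series of the first kind, or for any other stationary series. One-step fitting leads to the Yule–Walker equations. Measurement errors distort the fitted cycle, but the fitted model is always stable; see, for example, Pakula and Kay (1983).

Xia and Tong (2011a) proposed using all prediction errors up to $m$ steps ahead, a method they denoted APE($\le m$). In their examples it matched periods better, and for short stretches of the sunspot record it gave fewer unstable models. Their Theorem C treats $m\to\infty$ for skeletons with negative Lyapunov exponents and small noise, which excludes the free pendulum. They left the choice of weights as an open problem.

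### 1.2 The Objectives

We ask three questions about the roots of the fit. Does the stability guarantee survive the passage from one step to many? Does a long horizon always find a hidden cycle? What happens to the roots that the cycle does not need?

Multi-step estimation goes back at least to Cox (1961). Large-sample theory at fixed horizons is given by Tiao and Xu (1993) and Findley, Pötscher and Wei (2004). More recently, Somalwar et al. (2026) compared the efficiency and bias of one-step and multi-step fits to stable linear systems. Farenga and Manzoni (2026) described how a trajectory loss degenerates over long horizons. To our knowledge, the characterization of the weights, the threshold and the spurious roots found here are all new. The classical tools that we borrow are credited where they appear.

## 2. Stability of the Matching Model

### 2.1 The Criterion

Let the observable series satisfy $\mathbf E\,y_ty_{t+k}=\gamma(k)=\int_{\mathbb T}z^k\,d\mu$, where $\mu$ has infinite support. Norms and inner products are those of $L^2(\mu)$. Put $n_k=p-1+k$, and let $R_k$ be the remainder of $z^{n_k}$ on division by $P$. Under the isometry $y_{t-p+1+j}\leftrightarrow z^j$, the model's prediction of $y_{t+k}$ corresponds to $R_k$. The catch-all criterion is therefore

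$$Q_w(P)=\sum_{k=1}^m w_k\|z^{n_k}-R_k\|^2,\qquad w_1>0,\quad w_k\ge0. \tag{2.1}$$

A *model* is any real monic polynomial of degree $p$, and a *fit* is any global minimizer of (2.1). Fits exist because $Q_w(P)\ge w_1\|P\|^2$. We do not assume that they are unique.

### 2.2 The Choice of Weights

Theorem A in the Appendix shows that every fit is stable, whatever $p$ and $\mu$ may be, exactly when

$$w_1\ge w_2\ge\cdots\ge w_m .$$

Sufficiency combines the classical device of reflecting a root in $\mathbb T$ with the calculation behind the energy-delay theorem of Robinson (1962). For necessity, we construct a series with an explosive fit from any single increase $w_{k+1}>w_k$, however small.

For linear models, Xia and Tong suggested $w_k=|\rho(k)|$, where $\rho(k)=\gamma(k)/\gamma(0)$. These weights oscillate for cyclical data. For every $m\ge2$ they can produce an explosive AR(2) fit.

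## 3. Cycles Observed with Measurement Errors

### 3.1 The One-Quarter Threshold

A hidden cycle is an atom of $\mu$. Write $c_\zeta=\mu\{\zeta\}$. If $\zeta\in\mathbb T$ is a simple root of $P$, then $R_k$ contains the undamped term $\zeta^{n_k}\ell_\zeta$, where

$$\ell_\zeta(z)=\frac{P(z)}{(z-\zeta)P'(\zeta)} .$$

The filter $\ell_\zeta$ reads the amplitude of the cycle from the last $p$ observations. Its output has variance $V_\zeta(P)=\|\ell_\zeta\|^2$, of which $c_\zeta<V_\zeta(P)$ is due to the cycle. Define

$$\kappa=\sup\frac{c_\zeta}{V_\zeta(P)}, \tag{3.1}$$

over all models $P$ and their simple roots $\zeta\in\mathbb T$. Minimizing $V_\zeta$ is the minimum-variance problem of Capon (1969), with the added constraint that $P$ be real.

The critical value of $\kappa$ is $1/4$. As a rough explanation, damp the root $\zeta$ by a factor $1-\delta$. Summed over all horizons, the term adds about $V_\zeta/(2\delta)$ to the loss through its variance and removes about $2c_\zeta/\delta$ through its covariance with the future.

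Theorem B shows that when $\kappa<1/4$, a single $r_*<1$ bounds the roots of all fits, for all $m$ and all nonincreasing weights. The fitted autocorrelations then decay at a uniform geometric rate, even if the observable ones do not decay at all.

### 3.2 The Limit of the Fit

Take equal weights and let $m\to\infty$. We say that a cycle is *caught* if the fit has a root within $O(1/m)$ of it. Put

$$W(s)=1-\tau s,\qquad L(x)=\int_0^1W(s)e^{-xs}\,ds .$$

Here $\tau=0$; other values in $[0,1]$ arise in Section 4. For $1/4<u<1$, let $x(u)$ be the unique positive solution of $L'(2x)=uL'(x)$. Define

$$\Phi(c,V)=\sup_{x\in\mathbb R}\{2cL(x)-VL(2x)\},\qquad \Psi(P)=\sum_{\zeta\in Z(P)}\Phi(c_\zeta,V_\zeta(P)),$$

where $Z(P)$ is the set of simple roots $\zeta\in\mathbb T$ with $c_\zeta>V_\zeta(P)/4$.

By Theorem C, every limit point $P$ of the fits maximizes $\Psi$. The root approaching $\zeta\in Z(P)$ is

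$$\zeta\exp\Big\{-\frac{x(c_\zeta/V_\zeta(P))+o(1)}{m}\Big\}. \tag{3.2}$$

Thus some cycle is caught if and only if $\kappa>1/4$, and its frequency is then recovered with error $o(1/m)$.

Increasing weights can catch arbitrarily weak cycles, as noted after the proof of Theorem C. By Theorems A and B, going below the threshold requires giving up the general guarantee of stability.

### 3.3 Spurious Cycles

The remaining roots are used to sharpen the filters $\ell_\zeta$, and this drives them outward. Theorem D shows that if $Z(P)$ has $\nu\ge1$ elements, the limit $P$ has at least $p-\nu+1$ distinct roots on $\mathbb T$. If $\mu$ has $J$ atoms, at least $p-2J+1$ of these roots lie at frequencies where the series has no cycle.

For a single cycle, under condition (C3) of the Appendix, all $p$ roots tend to $\mathbb T$. The spurious ones are at distance of exact order $m^{-1/3}$.

Extremal filters with all roots on $\mathbb T$ are familiar from Pisarenko (1973) and from Szegő quadrature (Jones, Njåstad and Thron, 1989), and our proof uses the same positivity argument. Extraneous roots of prediction filters are also known to approach a circle as the *order* grows; see Usevich (2010). Here the order is fixed, and the horizon causes the effect.

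## 4. Issues of Estimation

Given $y_1,\ldots,y_T$, the estimator APE($\le m$) with equal weights minimizes

$$\sum_{k=1}^m\hat q_k(P),\qquad \hat q_k(P)=T^{-1}\sum_{t=p}^{T-k}(y_{t+k}-\hat y_{t+k\mid t})^2, \tag{4.1}$$

where $\hat y_{t+k\mid t}$ is the prediction from $P$. Suppose that $m\to\infty$ and $m/T\to\tau\in[0,1]$. Theorem C and the first part of Theorem D apply to this estimator, with no restriction on the parameter space. In particular, they cover APE($\le T$). The threshold is $1/4$ for every $\tau$.

Criterion (4.1) can give an unstable model in a finite sample, even when $m=1$. There is a simple remedy: pad the record with zeros at both ends and sum over all $t$. This gives (2.1) with the periodogram as the density of $\mu$. With nonincreasing weights, the resulting fit is stable for every nonzero data set.

## 5. Examples

In both examples, $\eta_t$ is white noise with variance $\sigma^2>0$.

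**Example 5.1 (A free pendulum).** Let $y_t=2\sqrt c\cos(\omega t+\vartheta)+\eta_t$, with $\vartheta$ uniform and $0<\omega<\pi/2$. Put $\zeta=e^{i\omega}$. For $p=2$ we have $V_\zeta=c+\sigma^2/(2\sin^2\omega)$. The cycle is caught exactly when the signal-to-noise ratio satisfies

$$\frac{2c}{\sigma^2}>\frac1{3\sin^2\omega}.$$

For period 11, the right side is about $1.14$.

For $p=3$, the squared modulus of the third factor of $P$ is proportional on $\mathbb T$ to $1+t\operatorname{Re}z$, with $|t|\le1$. Hence

$$V_\zeta=c+\frac{\sigma^2(2-t\cos\omega)}{4\sin^2\omega\,(1+t\cos\omega)},$$

which is least at $t=1$. The critical ratio for period 11 falls to about $0.36$. Above it, the third root tends to $-1$, so the fit acquires a spurious cycle of period two.

**Example 5.2 (A constant level).** Let $y_t=\sqrt c+\eta_t$, with no centering. The best filter is the average of $p$ observations, so $\kappa=c/(c+\sigma^2/p)$. If $3pc>\sigma^2$, the fits converge to $z^p-1$, the polynomial of a seasonal random walk. Its period is whatever order the modeler happened to choose. By Theorem D, the spurious roots of the population fit are

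$$e^{2\pi ij/p}\Big[1-\Big\{\frac{\sin^2(\pi j/p)}{mL(2x(\kappa))}\Big\}^{1/3}+o(m^{-1/3})\Big],\qquad j=1,\ldots,p-1.$$

## 6. Concluding Remarks and Further Problems

For autoregressions, the results favor nonincreasing weights, together with an order large enough to make $\kappa>1/4$. They also show that extra peaks in a long-horizon fitted spectrum need not reflect anything in the data. Xia and Tong (2011b) raised the possibility of higher harmonics after fitting autoregressions to unemployment rates. Those data have no exact cycle, so our theorems do not apply directly, but they suggest checking whether such peaks move when $p$ changes.

We have not determined the weights that guarantee stability at one fixed order, or the rate for the spurious roots of the sample estimator. At $\kappa=1/4$ no cycle is caught, but we do not decide whether the roots stay away from $\mathbb T$. Vector and threshold autoregressions also remain to be studied.

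## Appendix: Theoretical Justification

Condition (C1) is assumed throughout. The others are used only where stated.

**(C1)** The measure $\mu$ is finite, invariant under conjugation, and has infinite support.

**(C2)** As $T\to\infty$, we have $m\to\infty$, $m\le T-p$, $m/T\to\tau$ and

$$\max_{k\ge0,\ n+k\le T}\ T^{-1}\Big|\sum_{t=1}^n\{y_ty_{t+k}-\gamma(k)\}\Big|\to0 .$$

**(C3)** The atoms of $\mu$ form one set $Z=\{\zeta,\bar\zeta\}$, of size $\nu\in\{1,2\}$ with $\nu\le p$. The continuous part of $\mu$ has absolutely summable autocovariances. With $D=\prod_{\xi\in Z}(z-\xi)$, the real polynomial $C$ of degree at most $p-\nu$ that minimizes $V_\zeta(DC)$ is unique up to a scalar.

The limit in (C2) holds almost surely for a finite sum of sinusoids with fixed amplitudes plus i.i.d. noise with mean zero and finite sixth moment. Products of sinusoids contribute $O(1/T)$. The strong law handles the cross products and $\eta_t^2$. For $k\ge1$, the Burkholder and Doob inequalities give $\mathbf E\max_{n\le T}|\sum_{t\le n}\eta_t\eta_{t+k}|^6=O(T^3)$ uniformly in $k$. A union bound over $k$ and the Borel–Cantelli lemma complete the argument.

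We write

$$e_k=\|R_k\|^2,\qquad g_k=\langle R_k,z^{n_k}\rangle,\qquad f_k=e_k-2g_k,$$

and denote their sums over $1\le k\le j$ by $E_j,G_j,F_j$. All are real. With $w_{m+1}=0$ and $d_k=w_k-w_{k+1}$,

$$Q_w(P)-Q_w(z^p)=\sum_kw_kf_k=\sum_jd_jF_j. \tag{A.1}$$

Let $\delta(P)$ be one minus the largest root modulus, and let $\mathcal P$ be the compact set of models with $\delta(P)\ge0$. The letter $K$ denotes a positive constant that may change from line to line.

By (C1), $\|\cdot\|$ is a norm on the space $H$ of complex polynomials of degree less than $p$. Hence every root $a$ of $P$ satisfies

$$|a|^{n_k}=|R_k(a)|\le K\max(1,|a|)^{p-1}\|R_k\|. \tag{A.2}$$

### A.1 Stability

**Theorem A.**

1. *If $w$ is nonincreasing, every fit is stable.*
2. *If $w$ is not nonincreasing, there are an order $p$ and a finite sum of sinusoids plus white noise for which every fit has a real root greater than one.*
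3. *For every $m\ge2$, there is a series of this form for which every AR(2) fit with $w_k=|\rho(k)|$ has a real root greater than one.*

*Proof.* Let $A(s)=s^pP(1/s)$ and $S(s)=\sum_jS_js^j=1/\{(1-zs)A(s)\}$. The polynomial part of $z^{n_k}/P(z)$ is $S_{k-1}$. Therefore $Q_w(P)=\int q(P,z)\,d\mu$, where

$$q(P,z)=|P(z)|^2\sum_kw_k|S_{k-1}|^2 .$$

This expression also makes sense for complex $P$.

Form $\tilde P$ by replacing a root $a\ne0$ with $b=1/\bar a$, and put $U(s)=S(s)/(1-bs)$. On $\mathbb T$ we have $|\tilde P|=|P|/|a|$, while $\tilde S=a(\bar b-s)U$. With $U_{-1}=0$,

$$|U_j-bU_{j-1}|^2-|\bar bU_j-U_{j-1}|^2=(1-|b|^2)(|U_j|^2-|U_{j-1}|^2).$$

Summation by parts gives

$$q(P,z)-q(\tilde P,z)=(1-|b|^2)\,|P(z)|^2\sum_kd_k|U_{k-1}|^2. \tag{A.3}$$

If $|a|=1$, apply (A.3) to the pair $ra$, $a/r$ and differentiate at $r=1$. The derivative of $q$ as the root $a$ moves radially outward is

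$$\Theta(z)=|P(z)|^2\sum_kd_k|U_{k-1}|^2,\qquad U(s)=\frac1{(1-zs)(1-as)A(s)}. \tag{A.4}$$

*Part 1.* Here $d_k\ge0$ and $\sum d_k=w_1>0$. Each $U_j$ is a monic polynomial in $z$, so by (C1) the integral of $|P|^2\sum d_k|U_{k-1}|^2$ is positive. If $P$ has roots outside $\mathbb T$, reflect them all in turn. The result is real and has smaller loss by (A.3). If $P$ has roots on $\mathbb T$, multiply them all by the same $r$ slightly below one. This reduces the loss by (A.4).

*A perturbation.* Suppose that a model $P_0$ has distinct roots $z_1=1,z_2,\ldots,z_p$ on $\mathbb T$. Suppose also that (A.4), for $P_0$ and $a=1$, gives $\Theta(z_0)<0$ at some $z_0\in\mathbb T$. Let $\mu_0$ be symmetric with masses $c_i>0$ at the $z_i$. Obtain $\mu_\epsilon$ by adding mass $\epsilon/2$ at each of $z_0,\bar z_0$, and white noise of variance $\epsilon^2$. The weights may depend on $\epsilon$, provided that they converge to $w$.

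The criterion has the form

$$\sum_ic_i|P(z_i)|^2K_i(P)+\epsilon Q^{(1)}(P).$$

Here $K_i\ge w_1/2$ and $Q^{(1)}\ge0$ are polynomials in the coefficients of $P$, converging as $\epsilon\to0$, and $Q^{(1)}\to q(\cdot,z_0)$. Comparing a fit $P_\epsilon$ with $P_0$ gives, in any coefficient norm,

$$|P_\epsilon-P_0|^2\le K\epsilon\{Q^{(1)}(P_0)-Q^{(1)}(P_\epsilon)\}.$$

So $P_\epsilon\to P_0$, and then $|P_\epsilon-P_0|=O(\epsilon)$.

Now differentiate the criterion at $P_\epsilon$ in the direction $P_0/(z-1)$. This polynomial vanishes at $z_2,\ldots,z_p$, and adding a small positive multiple of it to $P_0$ moves the root $1$ inward. Thus

$$0=2c_1K_1(P_\epsilon)P_0'(1)P_\epsilon(1)-\epsilon\Theta(z_0)+o(\epsilon).$$

Since $P_0'(1)>0$, we get $P_\epsilon(1)<0$ for small $\epsilon$. Hence $P_\epsilon$ has a root in $(1,\infty)$.

*Part 2.* Let $d_k<0$. Take $u(s)=1$ if $k=1$, and otherwise $u(s)=1+Ks^{k-1}$ with $K$ large. Then $\sum_jd_j|u_{j-1}|^2<0$.

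Choose a real polynomial $X$, with no zeros in the closed unit disk, such that

$$X(s)\equiv\frac1{(1-s^2)u(s)}\pmod{s^m}.$$

To do so, truncate the formal logarithm of the right side modulo $s^m$, exponentiate, and take a sufficiently long Taylor polynomial. For an odd $p\ge m+\deg X$, put

$$A_0(s)=X(s)-s^pX(1/s).$$

The function $s^pX(1/s)/X(s)$ is a Blaschke product of degree $p$, so it equals one at exactly $p$ distinct points of $\mathbb T$. These include $1$ and exclude $-1$. Take $P_0(z)=z^pA_0(1/z)$ and $z_0=-1$. Then $U\equiv u\pmod{s^m}$ in (A.4), so $\Theta(-1)<0$ and the perturbation applies.

*Part 3.* Take $P_0=z^2-1$, with masses $(1\pm\eta)/2$ at $\pm1$. The limiting weights are $\eta$ at odd lags and $1$ at even lags. At $z=-1$ we have $U=(1-s^2)^{-2}$, so $\sum d_k|U_{k-1}|^2\le-1$ when $\eta=0$. By continuity, $\Theta(z_0)<0$ for small $\eta>0$ and for $z_0\ne-1$ close to $-1$. The perturbation applies again. ∎

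### A.2 Below the Threshold

**Lemma 1.** *If $\delta=\delta(P)>0$, then $\sum_{k\ge1}(1+\delta)^{k-1}e_k\le9^pE_\infty$. Consequently, with $K$ depending only on $p$,*

$$E_\infty\le2E_j\ \text{ if }j\delta\ge K,\qquad \sum_{k>j}\|R_k\|\le Ke^{-j\delta/4}(E_\infty/\delta)^{1/2}\ \text{ for }j\ge0. \tag{A.5}$$

*Proof.* Fix an orthonormal basis of $H$. Each coordinate of $R_k$ obeys the recursion defined by $P$. Its generating function, summed against $s^{k-1}$, is therefore $h/A$ with $\deg h<p$.

Let $|s|=1+\delta/2$, let $a$ be a root, and put $t=|s/|s|-a|\ge\delta$. Then

$$\frac{|s-a|}{|1-\bar as|}\le\frac{t+\delta/2}{t-\delta/2}\le3 .$$

So $|h/A|\le3^p|h/P|$ on this circle. The function $h/P$ is analytic on $|s|\ge1$ and at infinity. Its mean square on the circle is thus at most its mean square on $\mathbb T$, where $|P|=|A|$. Parseval's identity gives the first claim. The Cauchy–Schwarz inequality and $1+\delta\ge e^{\delta/2}$ give (A.5). ∎

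The next lemma allows roots to collide in any manner. Let $P_n\to P$ be models and let $N=N_n\to\infty$. For a simple root $\zeta\in\mathbb T$ of $P$, let $a_n$ be the root of $P_n$ tending to $\zeta$. Pass to a subsequence along which each $-N\log(a_n/\zeta)$ either converges to some $x_\zeta\in\mathbb C$ or tends to infinity in modulus. Let $Z$ be the set of $\zeta$ of the first kind.

**Lemma 2.** *Let $W\ge0$ be any continuous function on $[0,\beta]$, and suppose that $E_{\beta N}(P_n)=O(N)$. Then*

$$\lim\frac1N\sum_{k\le\beta N}W(k/N)g_k(P_n)=\sum_{\zeta\in Z}c_\zeta\int_0^\beta W(s)\operatorname{Re}e^{-x_\zeta s}\,ds, \tag{A.6}$$

$$\liminf\frac1N\sum_{k\le\beta N}W(k/N)e_k(P_n)\ge\sum_{\zeta\in Z}V_\zeta(P)\int_0^\beta W(s)|e^{-x_\zeta s}|^2\,ds. \tag{A.7}$$

*Proof.* Fix any $\zeta\in\mathbb T$. Put $v_n(s)=\zeta^{-n_k}R_k$ when $k=\lceil Ns\rceil\le\beta N$, and $v_n(s)=0$ otherwise. This sequence is bounded in $L^2((0,\beta);H)$. Let $v$ be a weak limit point.

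Since $R_{k+1}\equiv zR_k$ modulo $P_n$, we have $\zeta v_n(s+1/N)\equiv zv_n(s)$ away from the right endpoint. In the limit, $(z-\zeta)v(s)\equiv0$ modulo $P$. So $v=0$ if $P(\zeta)\ne0$, and otherwise $v(s)$ is a scalar multiple of $P/(z-\zeta)$. In particular, $v(s)$ vanishes at $\zeta$ unless $\zeta$ is a simple root.

At a simple root, $v(s)=u(s)\ell_\zeta$. Evaluating $v_n(s)$ at $a_n$ shows that $u$ is the weak limit of $u_n(s)=(a_n/\zeta)^{n_k}$. If $\zeta\in Z$, this is $e^{-x_\zeta s}$. Otherwise, integrate

$$N\{u_n(s+1/N)-u_n(s)\}=N(a_n/\zeta-1)u_n(s)$$

against a smooth function with compact support in $(0,\beta)$. The left side stays bounded, while $N|a_n/\zeta-1|\to\infty$, so $u=0$.

Thus an atom $\zeta$ contributes its stated term to (A.6) if $\zeta\in Z$, and zero otherwise. Remove finitely many atoms from $\mu$, including those in $Z$, and call the remainder $\mu'$. Its contribution to $g_k$ is at most $K\|R_k\|\sum_{i<p}|\hat\mu'(k+i)|$. By Wiener's theorem, the Cesàro means of $|\hat\mu'(k)|^2$ tend to $\sum_\zeta\mu'\{\zeta\}^2$. This sum can be made arbitrarily small, so Cauchy–Schwarz proves (A.6).

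For (A.7), put $Y_k=\sum_{\zeta\in Z}\zeta^{n_k}e^{-x_\zeta k/N}\ell_\zeta$ and use $e_k\ge2\operatorname{Re}\langle R_k,Y_k\rangle-\|Y_k\|^2$. By the weak convergence, the weighted average of $\langle R_k,Y_k\rangle$ tends to the right side of (A.7). So does that of $\|Y_k\|^2$, since terms with distinct frequencies average to zero. ∎

**Lemma 3.** *If $0<\alpha<1-4\kappa$, there is a $K$ such that $F_j(P)\ge\alpha E_j(P)-K$ for all $j$ and all $P\in\mathcal P$.*

*Proof.* Otherwise there are $j=j_n$ and a convergent sequence $P_n\in\mathcal P$ with

$$2G_j>(1-\alpha)E_j+n. \tag{A.8}$$

Put $\delta=\delta(P_n)$ and $N=\min(j,1/\delta)$. Then $G_j\le K\sum_{k\le j}\|R_k\|\le K(NE_j)^{1/2}$. This follows from (A.5) when $j\delta$ is large, and from Cauchy–Schwarz otherwise. Hence (A.8) forces $E_j\le KN$ and $N\to\infty$. By (A.2), also $E_j\ge N/K$.

For every complex $x$,

$$\int_0^\beta\operatorname{Re}e^{-xs}\,ds\le\int_0^\beta|e^{-xs}|\,ds=2\int_0^{\beta/2}|e^{-xs}|^2\,ds\le2\int_0^\beta|e^{-xs}|^2\,ds .$$

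Since $c_\zeta\le\kappa V_\zeta$, Lemma 2 with $W=1$ gives $2G_{\beta N}-4\kappa E_{\beta N}\le o(N)$ whenever it applies.

If $j/N$ is bounded along a subsequence, apply this with $j$ in place of $N$ and $\beta=1$. If $j/N\to\infty$, then $N=1/\delta$. Apply it for each fixed $\beta$, note that $|G_j-G_{\beta N}|\le KNe^{-\beta/4}$ by (A.5), and let $\beta\to\infty$. In both cases $2G_j-4\kappa E_j\le o(N)$ along a subsequence. But (A.8) makes this quantity at least $(1-\alpha-4\kappa)N/K$, a contradiction. ∎

**Theorem B.** *If $\kappa<1/4$, there is an $r_*<1$, depending only on $\mu$ and $p$, such that every root of every fit has modulus at most $r_*$, for all $m$ and all nonincreasing weights.*

*Proof.* Fix $P$ with $\delta(P)=0$. Obtain the stable model $P_r$ by multiplying its roots on $\mathbb T$ by $r<1$. We first find an $r$ such that

$$F_j(P_r)<F_j(P)\quad\text{for every }j\ge1. \tag{A.9}$$

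Let $d$ be the largest multiplicity of a root on $\mathbb T$. Then

$$R_k=k^{d-1}\Big\{\sum_\zeta\zeta^kv_\zeta+o(1)\Big\},$$

where $\zeta$ runs over these roots and the $v_\zeta\in H$ are not all zero. So $E_j/j^{2d-1}$ has a positive limit. Also $G_j/j^{2d-1}$ converges, to zero if $d>1$ and by dominated convergence if $d=1$. By Lemma 3, $F_j/j^{2d-1}$ has a positive limit.

The polynomial $R_k$ is the Hermite interpolant of $z^{n_k}$ at the roots. On passing to $P_r$:

- the data at the moved roots are multiplied by $r^k\{1+O(1-r)\}$;
- the other data are unchanged and exponentially small, so they differ from $r^k$ times themselves by $O(1-r)$;
- the interpolation map changes by $O(1-r)$.

Since $\|R_k\|\ge1/K$ by (A.2), it follows that

$$\|R_k(P_r)-r^kR_k\|\le K(1-r)\|R_k\|$$

for all $k$ and all $r$ near one. Thus $f_k(P_r)\le r^kf_k+K(1-r)e_k$. Summing, with $F_0=0$,

$$\frac{F_j(P)-F_j(P_r)}{1-r}\ge\sum_{i=0}^{j-1}r^i(F_j-F_i)-KE_j .$$

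For large $j$, we have $F_i\le0.55F_j$ when $i\le j/2$, and $F_i\le1.05F_j$ when $i<j$. The indices $i\le j/2$ carry at least half of $\sum_{i<j}r^i$. The right side is therefore at least $\frac15F_j\sum_{i<j}r^i-KE_j$. As $E_j=O(F_j)$, this is positive for all $j\ge j_0$ and $r_0\le r<1$, with suitable $j_0$ and $r_0$. The finitely many $j<j_0$ are covered, for $r$ near one, by (A.4) with equal weights. This proves (A.9).

Next, $\sup_jF_j(P_r)<\infty$ and $E_j(P)\to\infty$. Choose $j_1$ with $\alpha E_{j_1}(P)-K>\sup_jF_j(P_r)$, using the constants of Lemma 3. Then $F_j(\tilde P)>F_j(P_r)$ for all $j$ and all $\tilde P$ in a neighborhood of $P$ in $\mathcal P$. This follows from Lemma 3 for $j\ge j_1$, and from continuity for $j<j_1$.

By (A.1), this neighborhood contains no fit for any nonincreasing weights. Removing such neighborhoods for all $P$ with $\delta(P)=0$ leaves a compact set of stable models in $\mathcal P$. By Theorem A, it contains every fit. ∎

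### A.3 Long Horizons

**Theorem C.** *Let $P_m$ minimize either (2.1) with equal weights and $m\to\infty$, in which case $\tau=0$, or (4.1) under (C2).*

1. *The sequence $P_m$ is bounded. Every limit point $P$ lies in $\mathcal P$ and maximizes $\Psi$ over all models. Along a subsequence converging to $P$, (3.2) holds for each $\zeta\in Z(P)$. The set $Z(P)$ is nonempty if and only if $\kappa>1/4$.*
2. *If $\kappa\le1/4$, then $m\delta(P_m)\to\infty$. If $\kappa<1/4$, then $\liminf\delta(P_m)>0$.*

*Proof.* In both cases the criterion is a sum of nonnegative terms $\hat q_k$, with $\hat q_k(z^p)\le K$ and

$$|\hat q_k(P)-\hat q_k(z^p)-W(k/m)f_k|\le\epsilon_m(\|R_k\|+e_k), \tag{A.10}$$

where $\epsilon_m\to0$ does not depend on $P$ or $k$. For (4.1), expand the square and use (C2). Write $\hat F(P)=\sum_k\{\hat q_k(P)-\hat q_k(z^p)\}$, so that $\hat F(P_m)\le0$.

*Step 1: the scalar problem.* Let $h(x)=2cL(x)-VL(2x)$, with $0\le c<V$, and let $\varrho(x)=L'(2x)/L'(x)$. Then $h(\infty)=0$, and $h'(x)$ has the sign of $\varrho(x)-c/V$. Clearly $\varrho\ge1$ for $x\le0$, $\varrho(0)=1$ and $\varrho(\infty)=1/4$.

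For $x>0$, we have $x\varrho'(x)/\varrho(x)=M(x)-M(2x)$. Here $M(x)$ is the mean of the density proportional to $te^{-t}W(t/x)$ on $(0,x)$. The ratio of the density for $x$ to that for $2x$ is nonincreasing and nonconstant on $(0,2x)$. So $M(x)<M(2x)$, and $\varrho$ is strictly decreasing.

Consequently, $h<0$ everywhere if $c/V\le1/4$. Otherwise $h$ has a positive maximum, attained only at $x(c/V)$. In particular, $\sup\Psi>0$ exactly when $\kappa>1/4$.

*Step 2: an upper bound.* Take any model $P^\circ$, and put $x_\zeta=x(c_\zeta/V_\zeta(P^\circ))$ for $\zeta\in Z(P^\circ)$. Reflect its roots outside $\mathbb T$, which leaves each $V_\zeta$ unchanged. Then multiply all roots not in $Z(P^\circ)$ by a number slightly below one, which changes each $V_\zeta$ arbitrarily little. Finally, replace each $\zeta\in Z(P^\circ)$ by $\zeta e^{-x_\zeta/m}$.

For some $r<1$, the resulting models satisfy

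$$R_k=\sum_{\zeta\in Z(P^\circ)}\zeta^{n_k}e^{-x_\zeta k/m}\ell_\zeta+O(m^{-1}+r^k).$$

For them, the average in (A.7) converges to the right side, with $N=m$ and $\beta=1$. Together with (A.6) and (A.10), this gives

$$\limsup\hat F(P_m)/m\le-\sup\Psi. \tag{A.11}$$

*Step 3: a lower bound.* Fix $0<\beta<1$. Since $\hat q_k\ge0$,

$$0\ge\hat F(P_m)\ge\sum_{k\le\beta m}\{W(k/m)f_k-\epsilon_m(\|R_k\|+e_k)\}-K\{(1-\beta)m+1\}, \tag{A.12}$$

with $K$ independent of $\beta$. Here $W\ge1-\beta$ and $f_k\ge e_k/2-2\gamma(0)$, so $E_{\beta m}=O(m)$. By (A.2) with $k=\lfloor\beta m\rfloor$, the roots of $P_m$ have modulus at most $1+o(1)$. Thus $P_m$ is bounded, with limit points in $\mathcal P$.

Along a subsequence converging to $P$, apply Lemma 2 with $N=m$ in (A.12), and let $\beta\to1$. With (A.11), we obtain

$$\sup\Psi\le\sum_{\zeta\in Z}\{2c_\zeta\operatorname{Re}L(x_\zeta)-V_\zeta(P)L(2\operatorname{Re}x_\zeta)\}\le\Psi(P).$$

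So equality holds throughout. Note that $\operatorname{Re}L(x)<L(\operatorname{Re}x)$ for nonreal $x$. Step 1 then forces $Z=Z(P)$ and $x_\zeta=x(c_\zeta/V_\zeta(P))$. These values do not depend on the further subsequence taken for Lemma 2, which proves part 1.

*Step 4: part 2.* If $\kappa\le1/4$, then $Z$ is always empty. By (A.6) and (A.12),

$$\limsup m^{-1}\sum_{k\le\beta m}W(k/m)e_k\le K(1-\beta).$$

Letting $\beta\to1$ gives $E_{m/2}=o(m)$. If $m\delta(P_m)$ were bounded above along a subsequence, (A.2) would give $e_k\ge1/K$ for all $k\le m$. Hence $m\delta(P_m)\to\infty$.

Finally, let $\kappa<1/4$, and suppose that $\delta=\delta(P_m)\to0$ along a subsequence. By (A.2) and (A.5),

$$E_\infty\ge\frac1{K\delta},\qquad E_\infty\le2E_{m/2},\qquad \sum_k\|R_k\|\le KE_\infty .$$

Lemma 3 and (A.1), with weights $W(k/m)$, give $\sum_kW(k/m)f_k\ge\alpha E_\infty/4-K$. Then (A.10) gives

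$$\hat F(P_m)\ge\{\alpha/4-o(1)\}E_\infty-K\to\infty,$$

a contradiction. ∎

*Remark.* Consider (2.1) with $w_k=W(k/m)$, for any positive continuous $W$. The bounds in Steps 2 and 3 still show that some atom is caught, provided that $2c_\zeta L(x)>V_\zeta(P^\circ)L(2x)$ for some $P^\circ$, $\zeta$ and real $x$. For $W(s)=e^{bs}$ and $x=b/4$, the ratio $L(2x)/L(x)$ tends to zero as $b\to\infty$. So $\kappa>0$ suffices for suitably increasing weights.

### A.4 Spurious Roots

**Theorem D.** *Let $\kappa>1/4$.*

1. *If $P$ maximizes $\Psi$ and $\nu=|Z(P)|$, then $P$ has at least $p-\nu+1$ distinct roots on $\mathbb T$.*
2. *Under (C3), the equal-weight minimizers of (2.1) converge to a model $P=DC$ with $p$ distinct roots on $\mathbb T$. For each root $\xi_j$ of $C$, the corresponding root of the fit is*

$$\xi_j\{1-t_j^*m^{-1/3}+o(m^{-1/3})\},\qquad t_j^*=\Big\{\frac{V_{\xi_j}(P)}{4\lambda_j|C'(\xi_j)|^2}\Big\}^{1/3},$$

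*where $\lambda_j>0$ is the mass at $\xi_j$ of the measure representing (A.13) below.*

*Proof. Part 1.* Write $Z=Z(P)$, $D=\prod_{\zeta\in Z}(z-\zeta)$ and $P=DC$. Put $x_\zeta=x(c_\zeta/V_\zeta(P))$ and

$$d\mu_\zeta=\Big|\frac{D(z)}{(z-\zeta)D'(\zeta)}\Big|^2d\mu .$$

Let $\tilde C$ be real, of degree at most $p-\nu$, and nonzero on $Z$. Up to a scalar and a power of $z$, the product $D\tilde C$ is a model, with

$$V_\zeta(D\tilde C)=\frac{\int|\tilde C|^2\,d\mu_\zeta}{|\tilde C(\zeta)|^2}.$$

Its value of $\Psi$ is at least $\sum_Z\{2c_\zeta L(x_\zeta)-V_\zeta(D\tilde C)L(2x_\zeta)\}$, with equality at $\tilde C=C$. Hence $C$ minimizes $\sum_ZL(2x_\zeta)V_\zeta(D\tilde C)$.

By the Fejér–Riesz theorem, every nonnegative cosine polynomial $\varphi$ of degree at most $p-\nu$ is the squared modulus of a real polynomial of at most that degree. We may therefore differentiate along $|C|^2+\epsilon\varphi$ at $\epsilon=0+$. This gives

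$$\Lambda(\varphi):=\sum_{\zeta\in Z}\frac{L(2x_\zeta)}{|C(\zeta)|^2}\Big\{\int\varphi\,d\mu_\zeta-V_\zeta(P)\varphi(\zeta)\Big\}\ge0. \tag{A.13}$$

A positive linear functional on a space of continuous functions on $\mathbb T$ that contains the constants is integration against a positive measure. Thus $\Lambda(\varphi)=\int\varphi\,d\lambda$, and we may take $\lambda$ symmetric. Since $\Lambda(|C|^2)=0$, the support of $\lambda$ consists of roots of $C$.

Let $C_0$ be the real monic polynomial having the support points as simple roots. If $\deg C_0+\nu\le p-\nu$, we may take $\varphi=|C_0D|^2$. Then $\int\varphi\,d\lambda=0$. However, $\varphi$ vanishes on $Z$, so (A.13) and (C1) give $\Lambda(\varphi)>0$. Hence $\deg C_0\ge p-2\nu+1$. Adding the $\nu$ roots of $D$ proves part 1.

*Part 2.* Under (C3), maximizing $\Psi$ means minimizing $V_\zeta=V_{\bar\zeta}$. The maximizer $P=DC$ is thus unique, and the fits converge to it by Theorem C.

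Every nonzero real multiple $\tilde C$ of $C_0$ with degree at most $p-\nu$ has $\Lambda(|\tilde C|^2)=0$, and so also minimizes $V_\zeta$. Uniqueness forces $C_0=C$. Hence the $\xi_j$ are distinct points of $\mathbb T$, and all $\lambda_j$ are positive.

Write $c=c_\zeta$ and $V=V_\zeta(P)$. Consider models in $\mathcal P$ tending to $P$. Let their roots near $Z$ be $\zeta e^{-x/m}$ and its conjugate, with $x$ bounded, and let their other roots be $b_j\to\xi_j$. By Theorems A and C, the fits have this form. Put $\tilde C=\prod_j(z-b_j)$ and $\tilde V=V_\zeta(D\tilde C)$.

The roots are separated, so $R_k=\sum_aa^{n_k}\ell_a$ with bounded Lagrange polynomials $\ell_a$. Products of distinct roots' terms give bounded geometric sums in $E_m$. The same holds in $G_m$ for an atom paired with a root that does not approach it. By (C3), the continuous part of $\mu$ contributes $O(1)$ to $G_m$. Therefore

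$$F_m=-\nu m\{2c\operatorname{Re}L(x)-\tilde VL(2\operatorname{Re}x)\}+\sum_j\{V_{\xi_j}(P)+o(1)\}\sum_{k\le m}|b_j|^{2k}+O(1). \tag{A.14}$$

The first expression in braces is at most $\Phi(c,\tilde V)$, with equality at $x=x(c/\tilde V)$. By Step 1 above, $\partial\Phi/\partial V=-L(2x(c/V))$. It follows from (A.13) that

$$\nu\{\Phi(c,V)-\Phi(c,\tilde V)\}=\{1+o(1)\}\Lambda(|\tilde C|^2)=\{1+o(1)\}\sum_j\lambda_j|C'(\xi_j)|^2|b_j-\xi_j|^2. \tag{A.15}$$

Put $b_j=\xi_j(1-t_jm^{-1/3})$ and define

$$I(t)=\sum_j\Big\{\lambda_j|C'(\xi_j)|^2|t_j|^2+\frac{V_{\xi_j}(P)}{2\operatorname{Re}t_j}\Big\},\qquad \operatorname{Re}t_j\ge0,$$

with $1/0=\infty$. Its unique minimizer is $t^*$.

The choice $t=t^*$, $x=x(c/\tilde V)$ gives real models for which $m^{-1/3}\{F_m+\nu m\Phi(c,V)\}\to I(t^*)$. The fits do at least as well. By (A.14) and (A.15), their $t_j$ are bounded. Every limit point $t$ has $\operatorname{Re}t_j\ge0$, because the fits are stable, and satisfies $I(t)\le I(t^*)$. Hence $t=t^*$. ∎
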